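# WHEN ONE EQUILIBRIUM IS ENOUGH: A BIFURCATION INEQUALITY AND THE QUERY COST OF COMPLETENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One approximate equilibrium of an $n\times n$ zero-sum game can be found from nearly linearly many payoffs. We ask how many are needed to certify that no distant equilibrium was missed. The answer depends on the index $\Lambda=D_XD_Y/(2\tau)$, where $D_X$ and $D_Y$ are the $\ell_1$ diameters of the two players' $\tau$-optimal sets. We prove that $\Lambda\ge1$, at every resolution, in every game with more than one equilibrium. Below index one, both near-optimal sets are simplices and the whole approximate-equilibrium set can be learned from $\widetilde O(n)$ noisy queries. Under any index bound larger than one, learning it can require $\Omega(n^2)$ exact queries. We then determine what can still be certified. With $\widetilde O(n^{1+\alpha})$ queries, $0\le\alpha<1$, an upper confidence bound on $D_X$ can be made accurate within a factor of order $1+\min\{\Lambda,\sqrt{\Lambda/\alpha}\}$. This order is optimal until the bound becomes trivial. The results concern query counts, and polynomial factors in $1/\tau$ are not optimized.

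## 1 INTRODUCTION

A solver for a large zero-sum game ends by printing one profile. A few rows and columns suffice to prove that this profile is nearly optimal. They need not reveal whether a very different profile would have done equally well. Anonymous (2027) describe this as the gap between *validity* and *completeness*. They study it in fixed dimension near *bifurcation points*, the games at which the exact equilibrium set is Hausdorff discontinuous. There the obstacle is noise. In a large game there is a second obstacle, because most payoffs are never read. We ask how many must be read to certify completeness, and how this cost relates to bifurcation.

The relevant scale can be seen in matching pennies with $n-2$ slightly inferior copies of each player's first action:

$$A_{s,s'}:=\begin{pmatrix}1&-1&\mathbf 1^\top\\-1&1&(2s-1)\mathbf 1^\top\\(1-2s')\mathbf 1&-\mathbf 1&\mathbf 1\mathbf 1^\top\end{pmatrix}.\tag{1.1}$$

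At tolerance $\tau$, the row player can move mass $\tau/s'$ onto copies, and the column player can move mass $\tau/s$. A flipped entry in the large block matters roughly when the row player's mass can overcome the column slack $s$. This is a condition on the product of the two players' ranges.

**Definition 1.1 (Multiplicity index).** For a game with payoffs in $[-1,1]$, let $D_X$ and $D_Y$ be the $\ell_1$ diameters of the sets of $\tau$-optimal row and column strategies. The multiplicity index at resolution $\tau$ is $\Lambda:=D_XD_Y/(2\tau)$.

Our structural result, Theorem 3, gives a dimension-free inequality with a sharp constant:

$$A\text{ has more than one equilibrium}\quad\Longrightarrow\quad D_XD_Y\ge2\tau\ \text{ for every }\tau\in(0,1].\tag{1.2}$$

Thus approximate uniqueness at a single resolution can force exact uniqueness. Corollary 4 shows that the same value $\Lambda=1$ separates near-linear from quadratic learning of the approximate-equilibrium set.

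Above this threshold one can still try to bound the size of the set. Theorems 5 and 6 show that the best approximation factor available from about $n^{1+\alpha}$ queries has order

$$\Gamma_\alpha(\Lambda):=1+\min\big\{\Lambda,\sqrt{\Lambda/\alpha}\big\},\qquad\Gamma_0(\Lambda):=1+\Lambda.\tag{1.3}$$

**Relation to prior theory.** Grigoriadis & Khachiyan (1995) find one approximate equilibrium with near-linear queries, and Zhang & Sandholm (2020) study small certificates of validity. Maiti et al. (2025) recover all exact equilibria from $\widetilde O(nk^5)$ noiseless queries, where $k$ is the size of the larger union of optimal supports. Support size does not control the positive-resolution problem: the hard family (1.1) has $k=2$.

Small diameter is essentially the approximation stability of Awasthi et al. (2010). Balcan & Braverman (2010) compute stability parameters of a constant-sum game that is given as input. We know of no earlier query bounds for that task.

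Lemma 2 is a game version of the reciprocity between primal and dual level sets found by Freund (2003). The facet count in Theorem 3 parallels the dimension relation of Bohnenblust et al. (1950) for exact optimal sets. To our knowledge, inequality (1.2), the learning threshold, and the tradeoff (1.3) are new.

**Scope.** We count queries and make no claim about running time. The tradeoff is sharp up to absolute constants. Its lower bound assumes $n\ge\tau^{-9}$, so it describes the large-game regime.

Table 1: Closest earlier results.

| Work | Established result | Result here |
|---|---|---|
| Anonymous | Local Hausdorff risk at a known base game of fixed size | Unknown large games; an inequality at every bifurcation |
| Awasthi et al.; Balcan–Braverman | Consequences of stability; computing it for a given game | Query cost of certifying it; a sharp criterion for exact uniqueness |
| Maiti et al. | Exact set, in terms of support size | Positive-resolution set, with a sharp metric threshold |

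## 2 Query Model and a Guiding Separation

Let $A\in[-1,1]^{m\times n}$, $m,n\ge2$, have value $v$, with the row player maximizing. Fix $\tau\in(0,1]$. Put $\underline v(x)=\min_jx^\top Ae_j$, $\overline v(y)=\max_ie_i^\top Ay$ and $g(x,y)=\overline v(y)-\underline v(x)$. Define

$$\mathcal X_\tau=\{x\in\Delta_m:\underline v(x)\ge v-\tau\},\qquad\mathcal Y_\tau=\{y\in\Delta_n:\overline v(y)\le v+\tau\},\qquad\mathcal E_\tau=\{g\le\tau\}.$$

Distances are in $\ell_1$, summed over the players for profiles, and $d_{\mathrm H}$ is the Hausdorff distance. The sets $\mathcal X_\tau$ and $\mathcal Y_\tau$ are the projections of $\mathcal E_\tau$, so

$$\max\{D_X,D_Y\}\le\operatorname{diam}\mathcal E_\tau\le D_X+D_Y.\tag{2.1}$$

We write $x(S)=\sum_{i\in S}x_i$. Passing to $-A^\top$ exchanges the players.

Query statements take $m=n$. A query returns one entry plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$ known. Algorithms may be adaptive and randomized. The notation $\widetilde O$ hides a fixed polynomial in $1/\tau$, $1+\sigma$, $\log(n/\delta)$ and, where an accuracy $\varepsilon$ appears, $1/\varepsilon$. Here $\delta\in(0,1/2)$ is the failure probability. Let $\mathcal G(a,b)$ be the class of $n\times n$ games with $D_X\le a$ and $D_Y\le b$.

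**Proposition 1 (One hidden payoff can change the set).** *Let $n\ge3$ and $a,b\in[4\tau,1]$, and suppose*

$$\gamma:=a-4\tau-\frac{2\tau}{b-2\tau}>0.$$

*Estimating $\mathcal E_\tau$ with Hausdorff error below $\gamma/2$, with probability at least $3/4$ on every game in $\mathcal G(a,b)$, requires at least $(n-2)^2/2$ queries, even if $\sigma=0$.*

*Proof sketch.* The first two rows and columns of (1.1) enforce both diameter bounds. Flipping any one entry of the remaining block moves $\mathcal E_\tau$ by at least $\gamma$. Appendix B gives the calculation and the standard hidden-entry argument. □

## 3 Rigidity Below Index One

If one player has few near-optimal choices, the other can make all unused replies distinctly bad.

**Lemma 2 (Quantitative strict complementarity).** *Let $J$ be the support of any strategy in $\mathcal Y_\tau$. Some $x^\circ\in\mathcal X_\tau$ satisfies*

$$x^{\circ\top}Ae_j\ge v-\tau+\frac{2\tau}{D_Y}\qquad\text{for every }j\notin J.\tag{3.1}$$

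*Proof.* Every point of $\mathcal Y_\tau$ has mass at most $D_Y/2$ outside $J$. Fix an optimal $y^\star$ and any $y\in\Delta_n$, and put $\lambda=\tau/(\overline v(y)-v+\tau)$. By convexity, $(1-\lambda)y^\star+\lambda y\in\mathcal Y_\tau$, so $\lambda y(J^c)\le D_Y/2$. With $t=2\tau/D_Y$, this reads $\overline v(y)-t\,y(J^c)\ge v-\tau$. Hence the game $A-t\mathbf 1\mathbf 1_{J^c}^\top$ has value at least $v-\tau$. Take $x^\circ$ optimal in that game. □

For nonempty sets $S$ of rows and $J$ of columns, define the restricted residual

$$g^{S,J}(x,y):=\max_{i\in S}e_i^\top Ay-\min_{j\in J}x^\top Ae_j.$$

**Theorem 3 (Rigidity and the bifurcation inequality).** *Suppose $\Lambda<1$.*

*(a) The game has a unique equilibrium. Its supports $S_0,J_0$ have a common size $k<\sqrt{2/\tau}$.*

*(b) Both $\mathcal X_\tau$ and $\mathcal Y_\tau$ are simplices. The support of every point of $\mathcal X_\tau$ contains $S_0$, and that of every point of $\mathcal Y_\tau$ contains $J_0$.*

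*(c) For all $S\supseteq S_0$ and $J\supseteq J_0$, one has $\mathcal E_\tau=\{z\in\Delta_m\times\Delta_n:g^{S,J}(z)\le\tau\}$.*

*Proof sketch.* When $\Lambda<1$, the slack in (3.1) exceeds $D_X$. A column omitted by any near-optimal strategy therefore never defines a facet of $\mathcal X_\tau$. Counting the possible facets for both players leaves exactly enough to bound two simplices. Their barycentric coordinates produce the equilibrium. See Appendix C. □

Uniqueness is an open condition (Bohnenblust et al., 1950), and the equilibrium correspondence has a closed graph. Every bifurcation point therefore has multiple equilibria and satisfies (1.2).

**Example 3.1 (Sharpness).** Duplicate one row of matching pennies. The equilibrium is not unique, while $D_X=1+\tau$ and $D_Y=2\tau$. Hence $\Lambda=1+\tau$, and the constant in (1.2) cannot be increased.

**Corollary 4 (Sharp threshold for learning the whole set).**

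*(a) For $\varepsilon\in(0,1]$, an algorithm using $\widetilde O(n)$ queries returns a polytope $\widehat{\mathcal E}$ with the following guarantee, which holds with probability at least $1-\delta$. For every game, $\widehat{\mathcal E}\supseteq\mathcal E_\tau$. If $\Lambda<1$, then also*

$$d_{\mathrm H}(\widehat{\mathcal E},\mathcal E_\tau)\le\varepsilon\operatorname{diam}\mathcal E_\tau.\tag{3.2}$$

*(b) Fix $\Lambda_0>1$ and $0<\varepsilon<(1-1/\Lambda_0)/4$. For all sufficiently small $\tau$, achieving (3.2) with probability $3/4$ on every game with $\Lambda\le\Lambda_0$ requires at least $(n-2)^2/2$ queries.*

## 4 Auditing Completeness

An *audit* is a query algorithm that outputs a number $U$ with $\mathbb P(U\ge D_X)\ge1-\delta$ for every game. The completeness error of a reported $x\in\mathcal X_\tau$ is its largest distance to a point of $\mathcal X_\tau$. This lies between $D_X/2$ and $D_X$, so an audit is a confidence bound for that error.

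**Theorem 5 (Subquadratic audits).** *There is an absolute constant $C_1$ such that, for every $\alpha\in[0,1]$, an audit using $\widetilde O(n^{1+\alpha})$ queries satisfies*

$$D_X\le U\le C_1D_X\,\Gamma_\alpha(\Lambda)$$

*with probability at least $1-\delta$ on every game. It does not need to know $D_X$ or $D_Y$.*

*Proof sketch.* The audit reports the diameter of a polytope that contains $\mathcal X_\tau$. After a near-linear first stage, points of this polytope violate any unread column by only $O(D_X)$. Lemma 2 supplies slack $D_X/\Lambda$ against those columns, which gives the factor $1+\Lambda$.

The second stage repeatedly selects a farthest surviving point and reweights the columns that reject it. This is Clarkson's (1995) method, with a polynomial multiplier as in Assadi et al. (2019). It ensures that no column rejects more than $1/\alpha$ of the selected points. Consequently, all suitably scaled partial sums of $L\asymp\Lambda/\alpha$ selected displacements are near-optimal. In $\ell_1$, such sums cannot all shrink by more than a factor of order $\sqrt L$. One selected point was therefore within $O(\sqrt L\,D_X)$ of $\mathcal X_\tau$. See Appendix D. □

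## 5 Matching Lower Bound and the Query Trichotomy

**Theorem 6 (Hidden distant equilibria).** *There is an absolute constant $c_1>0$ with the following property. Let $0<a,b\le2$, $\Lambda_0:=ab/(2\tau)\ge48$, $\alpha\in(0,1]$ and $n\ge\tau^{-9}$. There are random games $A^0,A^1$ that always satisfy*

$$A^0\in\mathcal G(a,b),\qquad\operatorname{diam}\mathcal X_0(A^1)\ge c_1\min\{1,a\Gamma_\alpha(\Lambda_0)\},$$

*and whose transcripts under any algorithm with at most $\alpha n^{1+\alpha}/128$ queries are within total variation $1/4$.*

*In particular, every audit with this budget and $\delta\le1/4$ reports $U\ge c_1\min\{1,a\Gamma_\alpha(\Lambda_0)\}$ with probability at least $1/2$ on some game in $\mathcal G(a,b)$.*

The theorem holds without noise, and the distant strategy in $A^1$ is exactly optimal.

*Proof sketch.* A small weight on any one of many *marker* rows permits a large displacement on a small set of *core* rows. Different markers point in random directions, so their displacements nearly cancel when weight is spread. In $A^0$, hidden penalties force this spreading. In $A^1$, one marker carries no penalty. See Appendix E. □

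**Corollary 7 (Query trichotomy).** *There are absolute constants $c,C>0$ for which the following holds. Fix $\tau,\sigma$, fix $a,b$ as in Theorem 6, and let $2\le F\le c/a$. Let $Q_n$ be the number of queries needed to distinguish $\mathcal G(a,b)$ from $\{D_X\ge Fa\}$ with error at most $1/4$. For all large $n$:*

*(i) if $F\le c\sqrt{\Lambda_0}$, then $Q_n\ge n^2/128$;*

*(ii) if $C\sqrt{\Lambda_0}\le F\le c\Lambda_0$, then $Q_n=n^{1+\Theta(\Lambda_0/F^2)}$;*

*(iii) if $F\ge C\Lambda_0$, then $Q_n=\widetilde O(n)$.*

**Consequences for the joint set.** Suppose $\operatorname{diam}\mathcal E_\tau\le D$. If $D\le20\sqrt\tau$, near-linear queries certify a bound of order $D$. For larger $D$, Table 2 gives the optimal order. Appendix F derives both the corollary and the table.

Table 2: Best certifiable bound on $\operatorname{diam}\mathcal E_\tau$, capped at one, for fixed $\tau$ and large $n$.

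| Queries | Order of the bound | Bound becomes trivial at |
|---|---|---|
| $n^{1+o(1)}$ | $D^3/\tau$ | $D\asymp\tau^{1/3}$ |
| $n^{1+\alpha+o(1)}$, $0<\alpha<1$ | $\min\{D^3/\tau,\ D^2/\sqrt{\alpha\tau}\}$ | $D\asymp\max\{\tau^{1/3},(\alpha\tau)^{1/4}\}$ |
| $n^{2+o(1)}$ | $D$ | $D\asymp1$ |

## 6 Conclusion

The curve $D_XD_Y=2\tau$ marks both where multiple equilibria become possible and where learning the approximate-equilibrium set can become quadratic. Beyond it, completeness can be certified only within the factor $\Gamma_\alpha(\Lambda)$. We leave open the optimal powers of $1/\tau$, the constant in the intermediate exponent, and whether the same factor is attainable in polynomial time.

## A Preliminaries

The four facts in this appendix are standard.

**Lemma A.1 (Scaling).** *For $0<\tau\le2$, the polytope $\mathcal X_\tau$ has dimension $m-1$, and $\tau\le D_X\le2$. For $\lambda\ge1$, $\operatorname{diam}\mathcal X_{\lambda\tau}\le\lambda D_X$.*

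*Proof.* Let $x^\star$ be optimal. Concavity of $\underline v$ shows that $\mathcal X_\tau$ contains both $(1-\tau/2)x^\star+(\tau/2)\Delta_m$ and $x^\star+\lambda^{-1}(\mathcal X_{\lambda\tau}-x^\star)$. □

**Lemma A.2 (Sparse solver).** *Given exact queries, a randomized algorithm reads $O(\eta^{-2}\log(n/\delta))$ full rows and columns and returns a profile supported on them. With probability at least $1-\delta$, this profile has $g\le\eta$.*

This is the method of Grigoriadis & Khachiyan (1995). Both players sample from exponential weights for $T$ rounds, each updating against the other's sampled action. The residual of the empirical frequencies equals the sum of the two average realized regrets. That sum is $O(\sqrt{\log(n/\delta)/T})$ with probability at least $1-\delta$ (Cesa-Bianchi & Lugosi, 2006, Chapter 4).

**Lemma A.3 (Removing noise).** *Using $O(1+\sigma^2\eta^{-2}\log(n/\delta))$ observations per requested entry, one can simulate exact queries to a random $\widetilde A\in[-1,1]^{n\times n}$ with $\|\widetilde A-A\|_\infty\le\eta$ with probability at least $1-\delta$. On this event, each of $g$, $g^{S,J}$, $v-\underline v$ and $\overline v-v$ changes by at most $2\eta$.*

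*Proof.* Regard a clipped sample mean as drawn in advance for every entry, and reveal it on request. Apply the Gaussian tail bound and a union bound. Each listed function is a difference of two quantities that are 1-Lipschitz in the entrywise maximum norm. □

**Lemma A.4 (Cotype of $\ell_1$).** *If $\chi_1,\dots,\chi_L$ are four-wise independent uniform signs, then for any vectors $u_1,\dots,u_L$,*

$$\mathbb E\Big\|\sum_l\chi_lu_l\Big\|_1\ge\frac1{\sqrt{3L}}\sum_l\|u_l\|_1.$$

*Proof.* It suffices to treat one coordinate $Z=\sum_l\chi_lc_l$. We have $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and Hölder's inequality gives $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. Hence $\mathbb E|Z|\ge(\sum_lc_l^2/3)^{1/2}\ge\sum_l|c_l|/\sqrt{3L}$. □

## B Proof of the Guiding Separation

Take $A=A_{s,s'}$ with $s=2\tau/(b-2\tau)$ and $s'=2\tau/(a-2\tau)$, both in $(0,1]$. For $i,j\ge3$, let $A^{ij}$ be $A$ with entry $(i,j)$ changed to $-1$. In all these games, mixing the first two actions equally is optimal for both players, and $v=0$.

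Let $x\in\mathcal X_\tau$ and $\mu=\sum_{i\ge3}x_i$. The first two columns require

$$1-2x_2-2s'\mu\ge-\tau,\qquad2x_2-1\ge-\tau.$$

Thus $|2x_2-1|\le\tau$ and $\mu\le\tau/s'$. Two such strategies are at distance at most $\mu+\mu'+|\mu-\mu'|+2|x_2-x_2'|\le2\tau/s'+2\tau=a$. The first two rows give $D_Y\le b$ in the same way. All these games therefore lie in $\mathcal G(a,b)$.

In $A$, the strategy with $x_2=(1-\tau)/2$, $x_i=a/2-\tau$ and the remaining mass on row 1 is $\tau$-optimal. In $A^{ij}$, column $j$ forces every $\tau$-optimal strategy to satisfy

$$2x_i\le\tau+1-2x_2(1-s)\le2\tau+s.$$

The distance between probability vectors is at least twice their difference in one coordinate. Hence $d_{\mathrm H}(\mathcal E_\tau(A),\mathcal E_\tau(A^{ij}))\ge a-4\tau-s=\gamma$.

Choose $(i,j)$ uniformly, and run a $T$-query algorithm on $A$ and $A^{ij}$ with the same coins and noise. The runs differ with probability at most $T/(n-2)^2$. Identical runs cannot both succeed, so $3/2\le1+T/(n-2)^2$. □

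## C Proofs of Rigidity and the Learning Threshold

### C.1 Proof of Theorem 3

**Counting facets.** Define $S_0$ as the set of rows that have positive weight at every point of $\mathcal X_\tau$, and define $J_0$ likewise from $\mathcal Y_\tau$. Put $f_j(x)=x^\top Ae_j-v+\tau$.

If $j\notin J_0$, Lemma 2 gives $x^\circ\in\mathcal X_\tau$ with $f_j(x^\circ)\ge2\tau/D_Y>D_X$. Since $f_j$ is 1-Lipschitz, it is positive throughout $\mathcal X_\tau$.

All inequalities that are strict throughout a nonempty polytope can be deleted from its description. Otherwise a segment from the polytope to a newly admitted point would make one of them tight on the polytope. Writing $\Pi=\{x\in\mathbb R^m:\mathbf 1^\top x=1\}$, we obtain

$$\mathcal X_\tau=\{x\in\Pi:\ x_i\ge0\ (i\notin S_0),\quad f_j(x)\ge0\ (j\in J_0)\}.\tag{C.1}$$

A polytope of dimension $m-1$ has at least $m$ facets, so $m-|S_0|+|J_0|\ge m$. Exchanging the players gives $|S_0|\ge|J_0|$. Hence $|S_0|=|J_0|=:k$, and (C.1) has exactly $m$ inequalities. It follows that $\mathcal X_\tau$ is a simplex, and that the $m$ functions in (C.1) are positive multiples of its barycentric coordinates. The same holds for $\mathcal Y_\tau$. Moreover $k\ge1$, since $k=0$ would give $D_X=D_Y=2$ and $\Lambda=2/\tau>1$.

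**Finding the equilibrium.** Barycentric coordinates sum to one. After normalization, there are $\bar y\in\Delta_n$ with support $J_0$, numbers $s_i>0$ and a constant $\beta$ such that

$$\sum_{j\in J_0}\bar y_jf_j(x)+\sum_{i\notin S_0}s_ix_i=\beta\qquad(x\in\Pi).\tag{C.2}$$

Substituting $x=e_i$ shows that $e_i^\top A\bar y$ equals $\beta+v-\tau$ on $S_0$ and is smaller elsewhere. Symmetrically, there is $\bar x\in\Delta_m$ with support $S_0$ whose pure best replies are exactly $J_0$. Thus $(\bar x,\bar y)$ is an equilibrium and $\beta=\tau$.

An optimal $x$ has $f_j(x)\ge\tau$ for every $j$. Then (C.2) forces $f_j(x)=\tau$ on $J_0$ and $x_i=0$ off $S_0$. These values determine all barycentric coordinates, so $x=\bar x$. The column player's optimal strategy is unique by symmetry.

For $j\in J_0$, (C.2) shows that $f_j$ equals $\tau/\bar y_j$ at one vertex and zero at the others. Hence $\bar y_j\ge\tau/D_X$, and $k\le D_X/\tau$. Likewise $k\le D_Y/\tau$, so $k^2\le2\Lambda/\tau<2/\tau$. This proves (a) and (b).

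**Recovering the residual.** For $x\in\Delta_m$, put $\rho(x)=v-\min_{j\in J_0}x^\top Ae_j$. It is nonnegative because $x^\top A\bar y\le v$. If $\rho(x)\le\theta\le\tau$ and $\theta>0$, then $\bar x+(\tau/\theta)(x-\bar x)$ satisfies (C.1), so concavity gives $\underline v(x)\ge v-\theta$. Therefore $\rho(x)\le\tau$ implies $v-\underline v(x)=\rho(x)$. The same holds for the analogous quantity $\rho'(y)$ of the column player.

If $g^{S,J}(x,y)\le\tau$, then $\rho(x)+\rho'(y)\le\tau$, and so $g(x,y)=\rho(x)+\rho'(y)\le\tau$. The converse follows from $g^{S,J}\le g$. □

### C.2 Proof of Corollary 4

For (a), apply Lemmas A.3 and A.2 with $\eta=\varepsilon\tau/4$ and failure probabilities $\delta/2$. The returned profile has residual at most $3\eta\le\tau$ in $A$. Let $S,J$ be its supports, and report

$$\widehat{\mathcal E}=\{z:g^{S,J}_{\widetilde A}(z)\le\tau+2\eta\}.$$

This set is determined by entries already read, and it contains $\mathcal E_\tau$.

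Suppose $\Lambda<1$, and let $\bar z$ be the equilibrium. Theorem 3(b) gives $S\supseteq S_0$ and $J\supseteq J_0$. Every $z\in\widehat{\mathcal E}$ has $g^{S,J}_A(z)\le(1+\varepsilon)\tau$. By convexity and Theorem 3(c), the point $z'=\bar z+(z-\bar z)/(1+\varepsilon)$ lies in $\mathcal E_\tau$. Finally, $\|z-z'\|_1=\varepsilon\|z'-\bar z\|_1\le\varepsilon\operatorname{diam}\mathcal E_\tau$.

For (b), use Proposition 1 with $a=b=\sqrt{2\Lambda_0\tau}$. As $\tau\downarrow0$, $\gamma/a\to1-1/\Lambda_0$. By (2.1), the error allowed in (3.2) is at most $2\varepsilon a$, which is eventually below $\gamma/2$. □

## D Proof of the Audit Upper Bound

We first assume exact queries. This part of the argument is valid for all $\tau\le2$. Calls to Lemma A.2 are given total failure probability $\delta/2$, and we argue on the event that they succeed.

### D.1 The initial outer polytope

Compute $(\widehat x,\widehat y)$ with $g\le\tau$, and let $S,J$ be its supports. The number $\ell=\underline v(\widehat x)$ is known and lies in $[v-\tau,v]$. For a set $K$ of fully read columns, let $P(K)$ consist of those $x\in\Delta_n$ with

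$$x^\top Ae_j\ge\ell-\tau\quad(j\in K),\qquad\sum_{i\in S}x_iA_{ij}+x(S^c)\ge\ell-\tau\quad(j\in[n]).$$

This polytope is known to the algorithm. It contains $\mathcal X_\tau$ because all payoffs are at most one.

For each $\theta\in\{\tau,2\tau,4\tau,\dots\}\cap(0,2]$, solve $A^\theta=A+\theta\mathbf 1_{S^c}\mathbf 1^\top$ to residual $\tau$, rescaling the payoffs to apply Lemma A.2. Let $y^\theta$ be the returned column strategy. Let $K_0$ be the union of $J$ and the supports of all the $y^\theta$.

One grid value satisfies $\tau/D_X\le\theta\le2\tau/D_X$. For it, Lemma 2 with the players exchanged gives $\operatorname{val}(A^\theta)\le v+\tau$. Every $x\in P(K_0)$ therefore satisfies

$$v-2\tau+\theta x(S^c)\le x^\top A^\theta y^\theta\le v+2\tau,$$

so $x(S^c)\le4D_X$. The left side of the second constraint defining $P(K_0)$ exceeds $x^\top Ae_j$ by at most $2x(S^c)$. Hence, for $x\in P(K_0)$,

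$$x^\top Ae_j\ge v-2\tau\quad(j\in J),\qquad x^\top Ae_j\ge v-2\tau-8D_X\quad(j\in[n]).\tag{D.1}$$

Let $x^\circ$ be given by Lemma 2 for $J$. It is used only in the analysis. Its extra slack outside $J$ is $2\tau/D_Y=D_X/\Lambda$. By (D.1), $x^\circ+(x-x^\circ)/(1+8\Lambda)\in\mathcal X_{2\tau}$ for every $x\in P(K_0)$. Lemma A.1 now gives

$$\operatorname{diam}P(K_0)\le2(1+8\Lambda)D_X.\tag{D.2}$$

If $\alpha=0$, the audit reports this diameter.

### D.2 Reweighting the columns

For $\alpha>0$, set

$$R=\lceil36/\tau^2\rceil,\quad B=(en)^\alpha,\quad h=\Big\lceil\frac2{\tau^2}\ln\frac{8nR}\delta\Big\rceil,\quad M=\Big\lceil BR\Big(h\ln n+\ln\frac{4R}\delta\Big)\Big\rceil.$$

For $p\in\Delta_n$, let $V(p)=\{j:p^\top Ae_j<\ell-2\tau\}$. Give every column weight one. In rounds $l=1,\dots,R$:

1. Draw $M$ columns independently in proportion to their weights. Read them and add them to $K_{l-1}$ to form $K_l$.
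2. Choose $x^l\in P(K_l)$ farthest from $\widehat x$.
3. Draw $h$ rows independently from $x^l$ and read them. Let $p^l$ be their empirical distribution.
4. Multiply the weight of every column in $V_l:=V(p^l)$ by $B$.

Report $U=\operatorname{diam}P(K_R)\ge D_X$. The rounds use at most $nR(M+h)=\widetilde O(n^{1+\alpha})$ queries. Step 3 is the sparsification of Althöfer (1994) and Lipton & Young (1994).

By Hoeffding's inequality, $\|A^\top(p^l-x^l)\|_\infty\le\tau$ for all $l$, except with probability $2nRe^{-h\tau^2/2}\le\delta/4$.

There are at most $n^h$ empirical distributions $p$ of $h$ rows. Except with probability $Rn^he^{-M/(BR)}\le\delta/4$, each round's column sample meets every such $V(p)$ that holds at least a $1/(BR)$ fraction of the current weight. Assume both events.

The set $V_l$ is disjoint from $K_l$, so it holds less than a $1/(BR)$ fraction of the weight. The final total weight is therefore at most $n(1+1/R)^R\le en$. A column lying in $r$ of the sets $V_l$ has final weight $(en)^{\alpha r}$. Hence

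$$\#\{l:j\in V_l\}\le1/\alpha\qquad\text{for every }j.\tag{D.3}$$

If $j\notin V_l$, then $(x^l)^\top Ae_j\ge\ell-3\tau\ge v-4\tau$. Together with (D.1), this gives

$$(x^l)^\top Ae_j\ge v-4\tau-8D_X\mathbf 1\{j\in V_l\}.\tag{D.4}$$

### D.3 Averaging the selected points

If $\alpha\Lambda<1$, then (D.2) already proves the theorem. Otherwise $\Lambda\ge1$, and we put $L=\lceil8\Lambda/\alpha\rceil$. Since $\Lambda\le2/\tau$, we have $L\le9\Lambda/\alpha\le9\Lambda^2\le R$.

Let $u_l=x^l-x^\circ$. For $I\subseteq[L]$, define

$$x_I=x^\circ+\frac1{2L}\sum_{l\in I}u_l.$$

This is a convex combination with weight at least $1/2$ on $x^\circ$. It earns at least $v-2\tau$ against every column in $J$. For $j\notin J$, (D.3) and (D.4) give

$$x_I^\top Ae_j\ge v-4\tau+\frac{D_X}{2\Lambda}-\frac{8D_X}{2L\alpha}\ge v-4\tau.$$

Thus every $x_I$ lies in $\mathcal X_{4\tau}$. Comparing $x_I$ with $x_{[L]\setminus I}$ shows that $\|\sum_l\chi_lu_l\|_1\le8LD_X$ for every choice of signs. By Lemma A.4, some $l\le L$ has

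$$\|u_l\|_1\le8\sqrt{3L}\,D_X\le42\sqrt{\Lambda/\alpha}\,D_X.$$

Since $P(K_R)\subseteq P(K_l)$ and $x^l$ is a farthest point,

$$U\le2\|x^l-\widehat x\|_1\le2(\|u_l\|_1+D_X)\le84\,D_X\Gamma_\alpha(\Lambda).$$

### D.4 Noisy queries

Apply Lemma A.3 with $\eta=\tau/2$, and run the exact audit on $\widetilde A$ at resolution $2\tau$, giving each step failure probability $\delta/2$. Then

$$\mathcal X_\tau(A)\subseteq\mathcal X_{2\tau}(\widetilde A)\subseteq\mathcal X_{3\tau}(A),$$

and likewise for the column player. The output still bounds $D_X$ from above. Each diameter grows by a factor of at most $3$, and the index by a factor of at most $9/2$. Only the constant changes. □

## E Proof of the Audit Lower Bound

### E.1 Parameters and two families of vectors

Set

$$\mu=\frac a{24},\quad s=\frac{2\tau}b,\quad\kappa=\frac\mu{2s}=\frac{\Lambda_0}{48},\quad r=\lfloor1/\alpha\rfloor,\quad L=\big\lfloor\min\{r\kappa,\kappa^2,\mu^{-2}\}\big\rfloor,\quad G=\frac{2\sqrt L}5.$$

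The hypotheses give $\kappa\ge1$, $\tau\le s\le\mu/2\le1/24$ and $1\le L\le\kappa/\mu\le1/(2\tau)$.

Let $d=2\lfloor\frac14\log_2n\rfloor$, $k=dL$ and $N=n-k$. Since $n\ge\tau^{-9}\ge24^9$, we have $2^d\le\sqrt n$, $\ln n\le2d$ and $N\ge n/2$.

**Test vectors.** There is a multiset $\mathcal H\subseteq\{\pm1\}^L$ of size at most $(2L)^4$ whose coordinates are uniform and four-wise independent. To obtain it, take a field of characteristic two with between $L$ and $2L$ elements. Evaluate all polynomials of degree at most three at $L$ distinct points, and apply a nontrivial additive character.

Identify $\mathbb R^k$ with $\mathbb R^{d\times L}$, and let $\Phi=\{\zeta\chi^\top:\zeta\in\{\pm1\}^d,\ \chi\in\mathcal H\}$. Then $\Phi=-\Phi$ and $|\Phi|\le\tau^{-4}\sqrt n\le n/4$. Lemma A.4, applied to the columns of $u$, gives

$$\max_{\phi\in\Phi}\langle\phi,u\rangle=\max_{\chi\in\mathcal H}\|u\chi\|_1\ge\frac{\|u\|_1}{\sqrt{3L}}\qquad(u\in\mathbb R^k).\tag{E.1}$$

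**Lemma E.1 (Marker directions).** *There are $w_1,\dots,w_N\in\{\pm1/k\}^k$, each with coordinate sum zero, such that*

$$|\langle\phi,w_i\rangle|\le\frac5{\sqrt L}\quad(\phi\in\Phi,\ i\in[N]),\qquad\Big\|\sum_{i\in I}w_i\Big\|_1\le5\sqrt L\quad(|I|\le L).\tag{E.2}$$

*Proof.* Take $w_i=(\omega_i,-\omega_i)/k$, with the $\omega_i$ independent and uniform in $\{\pm1\}^{k/2}$. For a sign vector $\psi$, the quantity $\langle\psi,w_i\rangle$ is a Rademacher sum whose squared coefficients total at most $2/k$.

By Hoeffding's inequality, the first condition fails with probability at most $2n^2e^{-25d/4}\le2/n$. For the second, take a union bound over the $2^k$ vectors $\psi$ and the at most $n^L\le e^{2k}$ nonempty sets $I$. It fails with probability at most $2^ke^{2k}e^{-25k/4}\le e^{-3}$. These probabilities sum to less than one. □

### E.2 The games

There are $k$ core rows and $N$ marker rows. Write a row strategy as $x=(p,\xi)$ accordingly, and let $u=p-(\mathbf 1^\top p/k)\mathbf 1$ be its centered core part.

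Put $q=\lfloor(n/2)^{1/r}\rfloor\ge n^\alpha/4$. Each marker $i$ has a label $\nu_i\in[q]\cup\{\bot\}$. We specify the columns by their payoffs against $x$, which are affine in $x$.

| Column | Payoff |
|---|---|
| Safe | $0$ |
| Cap | $s-\mathbf 1^\top\xi/\kappa$ |
| Coupling, one for each $\phi\in\Phi$ | $s+\frac14\big\langle\phi,\ u-G\sum_i\xi_iw_i\big\rangle$ |
| Label, one for each $\pi\in[q]^r$ | $s-\sum_{i:\ \nu_i\in\{\pi_1,\dots,\pi_r\}}\xi_i$ |

There are at most $2+n/4+n/2\le n$ of these. Fill the remaining columns with the constant $s$. By (E.2), all entries lie in $[-1,1]$.

The strategy $x^\star=(\mathbf 1/k,0)$ earns $0$ against the safe column and $s$ against every other column. Hence $v=0$ and $x^\star$ is optimal. Every $y\in\mathcal Y_\tau$ has mass at most $\tau/s$ outside the safe column, so $D_Y\le2\tau/s=b$.

**If no label is $\bot$, then $D_X\le a$.** Let $x\in\mathcal X_\tau$, and note that $s+\tau\le2s$. The cap column gives $\|\xi\|_1\le\mu$.

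Some label column covers the $r$ largest coordinates of $\xi$, or all coordinates if $r\ge N$. Their sum is thus at most $2s=\mu/\kappa\le\mu/\sqrt L$. Every other coordinate is at most $2s/r\le\mu/L$. The vector formed by these other coordinates is therefore a convex combination of the vectors $(\mu/L)\mathbf 1_I$ with $|I|\le L$. By (E.2),

$$\Big\|\sum_i\xi_iw_i\Big\|_1\le\frac\mu{\sqrt L}+\frac{5\mu}{\sqrt L}=\frac{6\mu}{\sqrt L}.$$

The coupling columns and (E.1) give

$$\Big\|u-G\sum_i\xi_iw_i\Big\|_1\le8s\sqrt{3L}\le4\sqrt3\,\mu.$$

Consequently $\|u\|_1\le(12/5+4\sqrt3)\mu\le10\mu$. It follows that $\|x-x^\star\|_1\le\|u\|_1+2\|\xi\|_1\le12\mu$, so $D_X\le24\mu=a$.

**If $\nu_i=\bot$, there is a distant optimal strategy.** Take

$$\xi=\frac\mu2e_i,\qquad p=\Big(1-\frac\mu2\Big)\frac{\mathbf 1}k+\frac{G\mu}2w_i.$$

This is a probability vector because $G\mu/2\le1/5$ and $\mu\le1/12$. It earns $0$ against the safe and cap columns and $s$ against all others, so it lies in $\mathcal X_0$. Pairing $p-\mathbf 1/k$ with the sign vector $kw_i$ shows that its distance from $x^\star$ is at least

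$$\frac{G\mu}2=\frac{\mu\sqrt L}5\ge\frac1{5\sqrt2}\min\{\mu\sqrt{r\kappa},\ \mu\kappa,\ 1\}\ge c_1\min\{1,a\Gamma_\alpha(\Lambda_0)\}.$$

The last step uses $r\ge1/(2\alpha)$ and $\Lambda_0\ge1$.

### E.3 Indistinguishability

Define $A^0$ by drawing the labels independently and uniformly from $[q]$. Obtain $A^1$ by changing the label of an independent uniform marker $i^\star$ to $\bot$.

Any payoff query can be answered with at most $r$ questions of the form "is $\nu_i=t$?", where $t\in[q]$. A $T$-query algorithm therefore asks at most $rT$ questions. We may assume that it never repeats a question and asks nothing further about a marker after a positive answer.

Consider the run on $A^0$, and let $Y$ be the number of labels it discovers. A question about a marker with at most $q/2$ earlier questions succeeds with conditional probability at most $2/q$. At most $2rT/q$ markers receive more than $q/2$ questions. Hence $\mathbb EY\le4rT/q$.

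Couple the two runs using the same coins and noise. They agree unless the run on $A^0$ discovers the label of $i^\star$. Since $i^\star$ is independent of that run, this has probability

$$\frac{\mathbb EY}N\le\frac{4rT}{qN}\le\frac{32T}{\alpha n^{1+\alpha}}\le\frac14.$$

Finally, $\mathcal X_0\subseteq\mathcal X_\tau$, so an audit reports at least the stated distance on $A^1$ with probability at least $3/4$. It then does so on $A^0$ with probability at least $1/2$, and hence on some fixed realization of $A^0$. □

## F Proof of the Trichotomy and Table 2

We may assume $c_1\le1\le C_1$. Take $c=c_1$ and $C=4C_1$.

For the upper bounds in Corollary 7, run Theorem 5 with $\delta=1/4$ and test whether $U\ge Fa$. In case (iii), take $\alpha=0$. In case (ii), take $\alpha=16C_1^2\Lambda_0/F^2\le1$. In both cases $C_1a\Gamma_\alpha(\Lambda_0)<Fa$, so the test has error at most $1/4$.

For the lower bounds, apply Theorem 6 with $\alpha=1$ in case (i), and with $\alpha=c_1^2\Lambda_0/F^2$ in case (ii). Then $D_X(A^1)\ge Fa$. A successful test would separate the transcript laws by total variation at least $1/2$, which the theorem rules out within its budget. In case (ii), fixed and logarithmic factors are absorbed into the exponent for large $n$.

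For the upper bounds in Table 2, audit both players and add the outputs. By (2.1), the sum is a valid bound of size $O(D\,\Gamma_\alpha(D^2/(2\tau)))$. For the last row, estimate every entry and use the inclusions in Section D.4.

For the lower bounds in the first two rows, let $20\sqrt\tau\le D\le4$ and $a=b=D/2$, so that $\Lambda_0=D^2/(8\tau)\ge48$. Given $\alpha\in[0,1)$, apply Theorem 6 with

$$\alpha'=\min\{1,\max\{2\alpha,1/\Lambda_0\}\}>\alpha.$$

Its budget exceeds $n^{1+\alpha+o(1)}$ for large $n$, while $\Gamma_{\alpha'}(\Lambda_0)\ge\Gamma_\alpha(\Lambda_0)/\sqrt2$. The same choice of $\alpha'$ shows that Theorems 5 and 6 match for general $a$ and $b$.

The last row cannot be improved, because a valid bound is at least the true diameter. This diameter is of order $D$ for the game in Appendix B with $a=b=D/4$. □
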